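\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Bal}{\mathsf{Bal}}

\title{Weighted EF1 and fPO Chore Allocations with $k$ Types or Skills:\\ EFX for All but $k-1$ Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible chores among agents with additive disutilities and arbitrary positive weights. Garg, Murhekar and Qin compute in polynomial time an allocation that is weighted envy-free up to one chore (wEF1) and fractionally Pareto-optimal (fPO) when there are three types of agents or two types of chores. We obtain a stronger fairness guarantee on a larger class. An instance has \emph{$k$ skills} if its disutility matrix is the entrywise minimum of $k$ positive rank-one matrices, once chores that someone can do at no cost are set aside. This covers $k$ agent types and $k$ chore types, and also instances with arbitrarily many types of both kinds. We prove the following.
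\begin{itemize}[leftmargin=*]
\item Every $k$-skill instance has a wEF1 and fPO allocation in which all but at most $k-1$ agents are weighted envy-free up to \emph{any} chore of positive disutility (wEFX). For fixed $k$, it can be found in polynomial time when the $k$ matrices are given. For instances with $k$ types, the matrices can be computed from the input.
\item For wEF1 and fPO allocations, the bound $k-1$ is optimal for every $k$, already with $k$ agent types and equal weights.
\end{itemize}
With three agent types, for example, at most two agents fail wEFX, however many agents there are.
\end{abstract}

\section{Introduction}
When indivisible tasks are distributed among a group of agents, some envy is usually unavoidable. Discrete fair division measures it by what must be deleted to make it disappear. An agent is \emph{envy-free up to one chore} (EF1) if she envies nobody after dropping her worst chore. She is \emph{envy-free up to any chore} (EFX) if dropping even her lightest chore is enough. The difference can be large: EF1 allows an agent with one enormous chore to be given a full share of the small chores as well. When agents have different obligations, bundles are compared per unit of weight, which gives the notions wEF1 and wEFX \cite{CISZ,WZZ}.

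One also wants the allocation to be Pareto-optimal (PO), or, more strongly, fractionally Pareto-optimal (fPO). For additive goods, EF1 is compatible with both \cite{CKMPSW,BKV}. For additive chores, progress first came from structured instances. Polynomial-time algorithms for wEF1 and fPO were given by Wu, Zhang and Zhou \cite{WZZ} for bivalued disutilities, and by Garg, Murhekar and Qin \cite{GMQ} for three agent types and for two chore types. The last result extends the unweighted algorithm of Aziz et al.\ \cite{ALRS}.

Mahara \cite{Mahara} then proved that wEF1 and fPO allocations always exist, and computed wEF1 and PO allocations in polynomial time for a fixed number of agents. Teh \cite{Teh} computes wEF1 and fPO allocations in polynomial time when the chores outnumber the agents by at most a constant. Some restriction appears necessary, as Shah \cite{Shah} has shown that finding an EF1 and fPO allocation is PPAD-complete.

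For EFX, the obstacle is existence. It is incompatible with fPO already for two chore types \cite{ALRS}, although it can be combined with PO in that case when weights are equal and costs are positive \cite{DDI}. He and Tao \cite{HT} showed that an instance with just two agent types may have no EFX allocation at all. Thus EF1 cannot be replaced by EFX in the theorems of \cite{GMQ}. We ask how many agents must be denied EFX if everybody is to keep EF1 and the allocation is to remain fPO.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}\hline
Instance & Result of \cite{GMQ} & This paper: wEF1 + fPO, and wEFX for\\\hline\hline
Three agent types & wEF1 + fPO & all but $2$ agents (tight)\\\hline
Two chore types & wEF1 + fPO & all but $1$ agent (tight, by \cite{ALRS})\\\hline
$k$ agent types & -- & all but $k-1$ agents (tight)\\\hline
$k$ chore types or categories & -- & all but $k-1$ agents\\\hline
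$k$ skills (representation given) & -- & all but $k-1$ agents (tight)\\\hline
\end{tabular}
\caption{Polynomial-time guarantees for additive chores, with arbitrary weights and fixed $k$.}\label{tab}
\end{table}

\subsection{Our Contributions}
We answer this question in a model that contains both kinds of types. Suppose a chore can be done using any one of $k$ \emph{skills}. With skill $\ell$, chore $j$ takes $v_{\ell j}$ units of work, and each unit costs agent $i$ a disutility of $u_{i\ell}$. Each agent uses the skill that is best for her, so
\[
d_i(j)=\min_{\ell\in[k]}u_{i\ell}\,v_{\ell j}.
\]
After taking logarithms, the least such $k$ is the Barvinok rank of the matrix \cite{DSS}. Our results are as follows (see also Table~\ref{tab}). Throughout, wEFX refers to the removal of chores of positive disutility.
\begin{itemize}[leftmargin=*]
\item Every $k$-skill instance has a wEF1 and fPO allocation in which at most $k-1$ agents are not wEFX. Given $u$ and $v$, it can be computed in polynomial time for fixed $k$ (Theorem~\ref{thm:main}). For $k$ types of agents or chores, $u$ and $v$ need not be given (Corollary~\ref{cor:types}).
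\item For all $n\ge k\ge2$, there is an instance with $n$ equal-weight agents of $k$ types in which every EF1 and fPO allocation leaves at least $k-1$ agents without EFX (Theorem~\ref{thm:tight}).
\end{itemize}

\paragraph{Significance.}
Theorem~\ref{thm:main} strengthens both theorems of \cite{GMQ} in two ways. First, all but a constant number of agents obtain wEFX. In contrast, the picking sequence used in \cite{GMQ} can leave $n-1$ of $n$ agents without EFX even when there is only one type (Example~\ref{ex:wps}). The existence statement holds for every $k$, so it also refines Mahara's theorem, which is the case $k=n$. A comparable result for goods gives EFX for $k$ agent types by leaving up to $k-2$ goods unallocated \cite{GHNV}. Our allocations are complete and efficient.

Second, the algorithm does not need the number of agent types or chore types to be bounded. For instance, the chores may have arbitrary sizes and fall into $k$ categories, with each agent having her own rate for each category. The model is broader still: the $n\times n$ instance $d_i(j)=\min(i,j)$ has two skills, but $n$ agent types and $n$ categories.

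\paragraph{Techniques.}
We follow \cite{GMQ} in combining chore payments with a monotone subroutine that divides chores within a group. Comparing earnings up to one item goes back to \cite{BKV}. Our subroutine gives each agent an earning target and assigns the largest remaining chore to the agent who is furthest behind her target. This is Graham's longest-processing-time (LPT) rule \cite{Graham} on machines with different starting times \cite{Lee}. Segal-Halevi \cite{SH} proved that ordinary LPT is monotone. Putting the weights into the starting times keeps the rule monotone and continuous, whereas dividing loads by weights loses continuity (Example~\ref{ex:jump}).

We run the subroutine once per skill, and let an agent split her target among several skills. The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma yields wages for the skills that balance all $k$ runs. This step adapts the argument of Mahara \cite{Mahara}, who builds on Igarashi and Meunier \cite{IM}. An agent might now exceed her target by several chores, one from each skill she uses. A counting argument on a forest shows that, after a perturbation of the weights, this never happens. The same forest gives the bound $k-1$. Finally, we enumerate the possible forests, in the spirit of \cite{DK,BS}, and recover the wages and targets by binary search and dynamic programming.

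\section{Preliminaries}
There is a set $N=[n]$ of agents with weights $w_i>0$, and a set $M=[m]$ of chores. Agent $i$ has disutility $d_i(j)\ge0$ for chore $j$, and $d_i(B)=\sum_{j\in B}d_i(j)$ for $B\subseteq M$. All data are rational, chores are listed explicitly, and $L$ denotes the binary length of the input. For a vector $q$ and an index set $B$, we write $q(B)=\sum_{j\in B}q_j$, and $q[B]$ for the restriction of $q$ to $B$. A chore is \emph{free} if some agent has disutility zero for it. We use the following classes of instances.
\begin{itemize}[leftmargin=*]
\item An instance has \emph{$k$ agent types} if there are at most $k$ distinct functions $d_i$.
\item It has \emph{$k$ chore categories} if $M$ can be partitioned into $M_1,\dots,M_k$ so that $d_i(j)=\rho_{i\ell}s_j$ for $j\in M_\ell$, where $\rho_{i\ell},s_j\ge0$. If all $s_j=1$, it has \emph{$k$ chore types}.
\item It has \emph{$k$ skills} if there are positive rationals $u_{i\ell},v_{\ell j}$ with $d_i(j)=\min_{\ell\in[k]}u_{i\ell}v_{\ell j}$ for every agent $i$ and every chore $j$ that is not free. We call $(u,v)$ a \emph{$k$-skill representation}, and these numbers its \emph{entries}.
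\end{itemize}

\begin{lemma}\label{lem:rep}
For an instance with $k$ agent types or $k$ chore categories, a representation with at most $k$ skills can be computed in polynomial time.
\end{lemma}
\begin{proof}
Ignore the free chores. For agent types, let $v_{\ell j}$ be the disutility of $j$ to type $\ell$. Put $u_{i\ell}=1$ if $i$ has type $\ell$, and $u_{i\ell}=\Lambda$ otherwise. For categories, find $M_\ell$, $\rho$ and $s$ by grouping proportional columns of the disutility matrix. Put $u_{i\ell}=\rho_{i\ell}$, and put $v_{\ell j}=s_j$ if $j\in M_\ell$ and $v_{\ell j}=\Lambda$ otherwise. In both cases, choose $\Lambda$ so that every product involving it exceeds every disutility.
\end{proof}

\paragraph{Fairness and efficiency notions.}
An allocation $\x=(\x_1,\dots,\x_n)$ is a partition of $M$. For an agent $i$ and a chore $j\in\x_i$, consider the condition
\begin{equation}\label{eq:envy}
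\frac{d_i(\x_i\setminus j)}{w_i}\le\frac{d_i(\x_h)}{w_h}\qquad\text{for all }h\in N.
\end{equation}
\begin{enumerate}[leftmargin=*]
\item Agent $i$ is \emph{wEF1} if $\x_i=\emptyset$ or \eqref{eq:envy} holds for some $j\in\x_i$. The allocation is wEF1 if every agent is.
\item Agent $i$ is \emph{wEFX} if \eqref{eq:envy} holds for every $j\in\x_i$ with $d_i(j)>0$.
\item The allocation is \emph{fPO} if no fractional allocation of the chores lowers some agent's disutility without raising another's. It is \emph{PO} if no integral allocation does so.
\end{enumerate}
We write EF1 and EFX when the weights are equal.

\paragraph{Supported allocations.}
An allocation $\x$ is \emph{supported} if there is $\beta\in\R_{>0}^N$ such that $\beta_id_i(j)\le\beta_hd_h(j)$ for all $i,h\in N$ and $j\in\x_i$. The following facts are standard.

\begin{lemma}\label{lem:supp}
A supported allocation is fPO. If all disutilities are positive, then $\x$ is supported if and only if, for all distinct agents $i_1,\dots,i_t$ and all chores $j_a\in\x_{i_a}$,
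\begin{equation}\label{eq:cycle}
\prod_{a=1}^t d_{i_a}(j_a)\le\prod_{a=1}^t d_{i_{a+1}}(j_a),\qquad\text{where }i_{t+1}=i_1.
\end{equation}
\end{lemma}
\begin{proof}
A supported allocation minimizes $\sum_i\beta_id_i(\x_i)$ over all fractional allocations, so it is fPO. The conditions on $\log\beta$ form a system of difference constraints. Such a system is feasible exactly when it has no negative cycle, which is \eqref{eq:cycle}.
\end{proof}

\section{wEF1 and fPO with wEFX for All but $k-1$ Agents}
This section proves our main result.

\begin{theorem}\label{thm:main}
Every $k$-skill instance, with arbitrary positive weights, has a wEF1 and fPO allocation in which at most $k-1$ agents are not wEFX. If a $k$-skill representation is part of the input, such an allocation can be computed in time $(k(n+m))^{O(k)}\,\mathsf{poly}(L)$.
\end{theorem}

Together with Lemma~\ref{lem:rep}, this gives:

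\begin{corollary}\label{cor:types}
For fixed $k$, given an instance with $k$ agent types, $k$ chore types or $k$ chore categories, one can compute in polynomial time a wEF1 and fPO allocation in which at most $k-1$ agents are not wEFX.
\end{corollary}

\subsection{Algorithm Description}

\paragraph{LPT with targets.}
Algorithm~\ref{alg:lpt} divides chores with sizes $q_j\ge0$ among a nonempty set of agents with real targets $y_i$. The \emph{balance} of agent $i$ is $q(\x_i)-y_i$. We denote the least balance at the end of the run by $G(q;y)$. In this notation, the chores and agents that take part are the index sets of $q$ and $y$.

\begin{algorithm}[t]
\caption{LPT with targets}\label{alg:lpt}
\textbf{Input:} Chore sizes $q$ and agent targets $y$
\begin{algorithmic}[1]
\State $\x_i\gets\emptyset$ for every agent $i$
\For{each chore $j$, in non-increasing order of size}
\State Add $j$ to the bundle of an agent $i$ who minimizes $q(\x_i)-y_i$
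\EndFor
\State \Return $\x$
\end{algorithmic}
\end{algorithm}

\paragraph{Wages and the skill graph.}
Assume that there are no free chores. For a nonzero vector of \emph{wages} $\pi\in\R_{\ge0}^k$, define the \emph{payment} $p_j$ of chore $j$ and the best pay rate $\beta_i$ of agent $i$ by
\[
p_j=\min_{\ell}\pi_\ell v_{\ell j},\qquad \beta_i=\max_\ell\frac{\pi_\ell}{u_{i\ell}}>0.
\]
The \emph{skill graph} $T(\pi)$ has a vertex for every skill, agent and chore. Each chore is joined to the skills attaining its minimum, and each agent to the skills attaining her maximum. Since $\beta_iu_{i\ell}v_{\ell j}\ge\pi_\ell v_{\ell j}\ge p_j$ for all $\ell$, we have
\begin{equation}\label{eq:mpb}
\beta_id_i(j)\ge p_j,\quad\text{with equality if $i$ and $j$ are adjacent to a common skill.}
\end{equation}
An agent or chore is \emph{shared} if its degree is at least two. Let $A_\ell=A_\ell(\pi)$ be the set of agents adjacent to skill $\ell$. Let $U_\ell=U_\ell(\pi)$ be the set of chores adjacent to $\ell$ only. A partition $S=(S_1,\dots,S_k)$ of $M$ \emph{follows} $T(\pi)$ if every chore in $S_\ell$ is adjacent to $\ell$. In that case $U_\ell\subseteq S_\ell$.

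A preprocessing step makes the instance generic in the following sense.

\begin{definition}
An instance with a $k$-skill representation is \emph{generic} if it has no free chores, $m\ge n$, all entries and weights are integers, and the following hold for every $\pi\in\R_{>0}^k$.
\begin{itemize}
\item[(G1)] The graph $T(\pi)$ is a forest.
\item[(G2)] If $B,B'$ are nonempty sets of chores in the same component of $T(\pi)$, and $i\ne h$ are agents, then $p(B)/w_i\ne p(B')/w_h$.
\end{itemize}
\end{definition}

Every edge of $T(\pi)$ has exactly one end that is not a skill. Counting the edges of a tree component $C$ with $s$ skills therefore gives
\begin{equation}\label{eq:count}
\sum_{\text{agents }i\in C}(\deg i-1)+\sum_{\text{chores }j\in C}(\deg j-1)=s-1.
\end{equation}
In particular, under (G1) there are at most $k-1$ shared agents and shared chores in total.

\paragraph{Balanced plans.}
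We want each agent $i$ to earn at least $w_i$, and to exceed $w_i$ by at most one chore. A plan records how much of this target she should earn from each skill.

\begin{definition}
A \emph{balanced plan} $(\pi,S,y)$ consists of wages $\pi\in\R_{>0}^k$ for which every $A_\ell$ is nonempty, a partition $S$ following $T(\pi)$, and nonnegative targets $y_\ell=(y_{i\ell})_{i\in A_\ell}$ for each skill $\ell$. We require that $\sum_\ell y_{i\ell}=w_i$ for every agent $i$, and that
\begin{equation}\label{eq:bal}
G(p[U_\ell];y_\ell)\le0\le G(p[S_\ell];y_\ell)\qquad\text{for every skill }\ell.
\end{equation}
\end{definition}

To \emph{round} a balanced plan, we choose sizes $q_j\in[0,p_j]$, with $q_j=p_j$ for all unshared chores, such that $G(q[S_\ell];y_\ell)=0$ for every $\ell$. We then run Algorithm~\ref{alg:lpt} on $(q[S_\ell];y_\ell)$ for each $\ell$. This gives every $i\in A_\ell$ a possibly empty \emph{part} $\x_{i\ell}$. The resulting allocation is $\x_i=\bigcup_\ell\x_{i\ell}$. The reduced sizes only steer the subroutine, and every chore is assigned whole.

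\paragraph{Searching for a plan.}
Fix a generic instance, and let $Z$ be the product of all its entries. Suppose we know a graph $T=T(\pi)$ in which every $A_\ell$ is nonempty, and a partition $S$ following it, but we do not know $\pi$.

An agent or chore adjacent to two skills fixes the ratio of their wages as a ratio of two entries. Hence $T$ determines the wages on each component $C$ up to a common factor. Let $\bar\pi$ be these wages, normalized so that the first skill of $C$ has wage $Z\prod_iw_i$. For a chore $j\in C$, let $\bar p_j=\bar\pi_\ell v_{\ell j}$, where $\ell$ is any skill adjacent to $j$. A path in $T$ uses each entry at most once, so every $\bar p_j$ is an integer multiple of $\prod_iw_i$.

For $r\ge0$, we consider two systems in variables $y_{i\ell}\ge0$, one for each agent--skill edge of $C$:
\begin{align*}
\Cov_C(r):&\quad \textstyle\sum_\ell y_{i\ell}=rw_i\ \text{ for all agents }i\in C,\qquad G(\bar p[S_\ell];y_\ell)\ge0\ \text{ for all skills }\ell\in C;\\
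\Bal_C(r):&\quad \text{the constraints of }\Cov_C(r),\text{ and }G(\bar p[U_\ell];y_\ell)\le0\ \text{ for all skills }\ell\in C.
\end{align*}
Algorithm~\ref{alg:main} tries every pair $(T,S)$. It uses the first system to find the unknown factor of each component, and the second to find the targets.

\begin{algorithm}[t]
\caption{wEF1 + fPO with at most $k-1$ agents not wEFX}\label{alg:main}
\textbf{Input:} A generic instance with its $k$-skill representation
\begin{algorithmic}[1]
\For{each skill graph $T$ of positive wages with all $A_\ell\neq\emptyset$, and each $S$ following $T$}
 \For{each component $C$ of $T$}
  \State $r_C\gets$ the largest integer $r$ for which $\Cov_C(r)$ is feasible
 \EndFor
 \If{for every $C$, $r_C>0$ and $\Bal_C(r_C)$ has a solution $y^C$}
  \State On each component $C$, set $\pi\gets\bar\pi/r_C$ and $y\gets y^C/r_C$
  \If{$T(\pi)=T$} \Return the rounding of $(\pi,S,y)$
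  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}: Overview}
We first collect the properties of the subroutine.

\begin{lemma}\label{lem:lpt}
The value $G(q;y)$ does not depend on tie-breaking, and it has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Chores of size zero do not affect $G$. Also, $G(\lambda q;\lambda y)=\lambda G(q;y)$ for $\lambda>0$, and $G(q;y+t\mathbf 1)=G(q;y)-t$.
\item Raising one size by $t\ge0$, or lowering one target by $t$, raises $G$ by an amount in $[0,t]$. In particular, $G$ is continuous, and deleting chores cannot increase it.
\item Adding an agent cannot increase $G$. If $G\ge0$, then adding an agent with target zero keeps $G\ge0$.
\item If $G(q;y)=0$, then $q(\x_i)\ge y_i$ for every $i$, with equality for some $i$. Moreover, $q(\x_i\setminus j)\le y_i$ for every $i$ and every $j\in\x_i$.
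\item $G$ is an integer on integer inputs. If all inputs other than $y_i$ are integers, then $G$ is affine in $y_i$ between consecutive integers.
\end{enumerate}
\end{lemma}

Call an allocation \emph{good} if it is supported, has no empty bundle, is wEF1, and has at most $k-1$ agents who are not wEFX.

\begin{lemma}\label{lem:generic}
From an instance with a $k$-skill representation, one can construct in polynomial time a generic instance with $k$ skills, $n$ agents and at most $\max(n,m)$ chores. Any good allocation of the new instance yields, in polynomial time, an allocation of the original instance as required by Theorem~\ref{thm:main}.
\end{lemma}

The remaining lemmas concern a generic instance. The next two establish that it has a good allocation.

\begin{lemma}\label{lem:exist}
A balanced plan exists.
\end{lemma}

\begin{lemma}\label{lem:round}
Every balanced plan can be rounded, in polynomial time if the plan is rational. The resulting allocation $\x$ is good. Moreover, every component of $T(\pi)$ contains an agent $i$ with $p(\x_i)=w_i$.
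\end{lemma}

The last two lemmas show that the search finds a plan.

\begin{lemma}\label{lem:scale}
Let $(\pi,S,y)$ be a balanced plan and $C$ a component of $T(\pi)$. Define $r^*$ by $\bar\pi=r^*\pi$ on $C$. Then $r^*$ is a positive integer, $\Bal_C(r^*)$ is feasible, and $\Cov_C(r)$ is infeasible for every $r>r^*$.
\end{lemma}

\begin{lemma}\label{lem:dp}
For any $T$, $S$ and $C$ considered by Algorithm~\ref{alg:main} and any integer $r\ge0$, one can decide in polynomial time whether $\Bal_C(r)$ is feasible, and find an integer solution if it is. The same holds for $\Cov_C(r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:generic}, it suffices to find a good allocation of a generic instance. Any triple that Algorithm~\ref{alg:main} rounds is a balanced plan, by the final test and Lemma~\ref{lem:lpt}(i). Its rounding is good by Lemma~\ref{lem:round}.

Take a balanced plan from Lemma~\ref{lem:exist}. Unless it has already returned, the algorithm tries the graph and partition of this plan. By Lemma~\ref{lem:scale}, it then computes $r_C=r^*$ on every component. It thus recovers the wages of the plan, passes both tests, and returns.

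We turn to the running time. The graph $T(\pi)$ is determined by the signs of at most $F=k^2(n+m)$ linear forms, namely $\pi_\ell v_{\ell j}-\pi_{\ell'}v_{\ell'j}$ and $\pi_\ell u_{i\ell'}-\pi_{\ell'}u_{i\ell}$. By the standard bound on the faces of a hyperplane arrangement, $F$ forms on $\R^k$ have at most $\sum_{t\le k}2^t\binom Ft\le(2F+1)^k$ sign vectors. We list those that occur for positive wages by adding one form at a time, testing the three extensions of each current sign vector by linear programming.

By \eqref{eq:count}, each graph is followed by $\prod_j\deg j\le2^{k-1}$ partitions. The system $\Cov_C(0)$ is feasible. If $\Cov_C(r)$ is feasible, then so is the system for every smaller $r\geq 0$, by scaling the targets down. Feasibility also implies that $r$ is at most the sum of the $\bar p_j$ in $C$. So $r_C$ can be found by binary search using Lemma~\ref{lem:dp}, and each pair $(T,S)$ takes polynomial time.
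\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:main}: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lpt}]
Keep the balances as a list sorted in non-decreasing order. Initially this is the sorted vector $-y$. Step $a$ adds the $a$-th largest size to the first entry and sorts the list again. This description involves no tie-breaking, and (i) follows from it directly.

(ii) Sorting preserves the coordinatewise order on vectors. By induction over the steps, either change weakly raises every entry of the final list. The sum of these entries rises by exactly $t$, so no entry rises by more than $t$. Deleting a chore is the same as reducing its size to zero.

(iii) A new agent with a sufficiently negative target is never selected and never has the least balance, so she does not affect $G$. By (ii), raising her target to its actual value cannot increase $G$.

Now suppose that $G\ge0$ and the new target is zero. While some old agent has a negative balance, the runs with and without the new agent can make the same choices. Since $G\ge0$, they reach a moment when no balance is negative. Balances never decrease afterwards.

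(iv) The first statement is the definition of $G=0$. Let $j_0$ be the last chore that $i$ receives, which is a smallest chore in $\x_i$. Just before receiving it, she had the least balance. The least balance never decreases and ends at zero. Hence $q(\x_i\setminus j)\le q(\x_i\setminus j_0)\le y_i$ for every $j\in\x_i$.

(v) Integrality is clear. Break ties by index. As $y_i$ varies strictly between two consecutive integers, no comparison between balances changes, so the bundles are fixed. On this interval $G=\min(c-y_i,c')$ for integers $c,c'$, or $G=c-y_i$ if $i$ is the only agent. This function is affine on the interval, and continuity covers the endpoints.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Set the free chores aside, and at the end give each to an agent with disutility zero for it. This changes nobody's own disutility and can only make other bundles look worse, so it preserves wEF1 and wEFX. It also preserves fPO, since a fractional improvement of the full allocation would restrict to an improvement on the other chores.

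If fewer than $n$ chores remain, add dummy chores with all $v_{\ell j}=1$ until there are $n$. A good allocation then gives every agent exactly one chore. After the dummies are deleted, it is still supported, and every agent is wEF1 and wEFX. So we may assume that $m\ge n$ and that no chore is free.

\emph{The perturbation.} Scale each of $u$, $v$ and $w$ by a common factor so that all entries and weights are positive integers. Let $D$ be the largest of them. List the entries as $a_1,\dots,a_E$, where $E=k(n+m)$. Put $H=mD^{2n+3}$ and $\varepsilon=1/(7nH)$. Let
\[
Q=E/\varepsilon+(D(E+1))^k+2,
\]
and replace each entry $a_e$ by $a_e(Q+e)$. Let $Z$ be the product of the new entries, and put
\[
Q'=n/\varepsilon+nmDZ^3+1.
\]
Replace each weight $w_i$ by $w_i(Q'+i)$. All these numbers have polynomial length.

\emph{Property (G1).} Suppose $T(\pi)$ has a cycle through $t\le k$ skills. Multiplying the wage ratios around the cycle gives
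\[
\prod_{e\in X}a_e(Q+e)=\prod_{e\in Y}a_e(Q+e)
\]
for two disjoint sets $X,Y$ of size $t$. View both sides as polynomials in $Q$. They have different roots, and their coefficients are integers in $[0,(D(E+1))^k]$. Their difference is therefore a nonzero integer polynomial. By Cauchy's bound, its roots have absolute value at most $1+(D(E+1))^k$. This contradicts the choice of $Q$.

\emph{Property (G2).} This property is invariant under scaling $\pi$, so let one skill of the component have wage $Z$. Every other wage in the component is $Z$ times a ratio of products of distinct entries, and so is an integer at most $Z^2$. Hence $p(B)$ and $p(B')$ are positive integers at most $mZ^3$.

Using the unperturbed weights, put $a=w_ip(B')$ and $b=w_hp(B)$. A violation of (G2) means that $(Q'+i)a=(Q'+h)b$, that is, $Q'(a-b)=hb-ia$. The right side has absolute value less than $Q'$. So $a=b$, and then $i=h$, a contradiction.

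\emph{Returning to the unperturbed instance.} The perturbation multiplies each disutility by $Q^2$ times a factor in $[1,(1+\varepsilon)^2]$. It multiplies each weight by $Q'$ times a factor in $[1,1+\varepsilon]$. In the unperturbed instance, each inequality in \eqref{eq:envy} (with denominators cleared) or in \eqref{eq:cycle} has the form $a\le b$, for integers $a,b\in[0,H]$. If its perturbed version holds, then
\[
a\le(1+\varepsilon)^{3n}b\le(1+6n\varepsilon)b<b+1,
\]
so $a\le b$. By Lemma~\ref{lem:supp}, a good allocation of the perturbed instance is thus good, and in particular fPO, in the unperturbed one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\Delta=\{\pi\in\R_{\ge0}^k:\sum_\ell\pi_\ell=1\}$. We use the KKM lemma \cite{KKM} in the following form. If $K_1,\dots,K_k\subseteq\Delta$ are closed, and every $\pi\in\Delta$ belongs to some $K_\ell$ with $\pi_\ell>0$, then $\bigcap_\ell K_\ell\ne\emptyset$.

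\emph{Step 1: continuous targets.} Fix $\eta\in(0,1)$. For $\pi\in\Delta$, define
\[
f_{i\ell}=\frac{\pi_\ell}{u_{i\ell}}-(1-\eta)\beta_i,\qquad
A^\eta_\ell(\pi)=\{i:f_{i\ell}\ge0\},\qquad
z_{i\ell}=w_i\,\frac{\max(f_{i\ell},0)}{\sum_{\ell'}\max(f_{i\ell'},0)}.
\]
The denominator is at least $\eta\beta_i>0$. So $z$ is continuous in $\pi$, and $\sum_\ell z_{i\ell}=w_i$. The vector $z_\ell=(z_{i\ell})_{i\in N}$ is indexed by all agents and vanishes outside $A^\eta_\ell(\pi)$.

Call $r\ge0$ \emph{attainable} at $\pi$ if some partition $S$ following $T(\pi)$ satisfies
\begin{equation}\label{eq:attain}
G(p[S_\ell];rz_\ell)\ge0\qquad\text{for all }\ell.
\end{equation}
Zero is attainable, and every attainable $r$ satisfies $r\sum_iw_i\le p(M)$. For fixed $S$, the conditions on $(\pi,r)$ are closed. So the pairs $(\pi,r)$ with $r$ attainable at $\pi$ form a compact set. Let $R(\pi)$ be the largest attainable value at $\pi$. Let $K_\ell$ be the set of all $\pi\in\Delta$ such that
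\begin{equation}\label{eq:K}
A^\eta_\ell(\pi)\ne\emptyset\qquad\text{and}\qquad G\bigl(p[U_\ell(\pi)];\,R(\pi)\,z_\ell[A^\eta_\ell(\pi)]\bigr)\le0.
\end{equation}

\emph{Step 2: each $K_\ell$ is closed.} Let $\pi^t\to\pi$ with $\pi^t\in K_\ell$. Pass to a subsequence on which $A^\eta_\ell(\pi^t)=A$ and $U_\ell(\pi^t)=U$ are constant and $R(\pi^t)\to r$. By continuity, $G(p[U];rz_\ell[A])\le0$ at $\pi$.

Compactness gives $r\le R(\pi)$. Membership in $A^\eta_\ell$ is defined by a weak inequality, so $A\subseteq A^\eta_\ell(\pi)$. Membership in $U_\ell$ is defined by strict inequalities, so $U\supseteq U_\ell(\pi)$. By Lemma~\ref{lem:lpt}(ii) and (iii), raising targets, adding agents and deleting chores cannot increase $G$. Hence $\pi\in K_\ell$.

\emph{Step 3: the covering condition.} Fix $\pi$, and let $S$ attain $R(\pi)$. Suppose that
\[
G\bigl(p[S_\ell];\,R(\pi)\,z_\ell[A^\eta_\ell(\pi)]\bigr)>0\qquad\text{whenever }A^\eta_\ell(\pi)\neq\emptyset.
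\]
These inequalities persist when $R(\pi)$ is replaced by a slightly larger $r$. Adding the other agents, whose targets are zero, gives \eqref{eq:attain} for these skills by Lemma~\ref{lem:lpt}(iii). For the remaining skills all targets are zero, so \eqref{eq:attain} holds as well. This contradicts the maximality of $R(\pi)$.

So the displayed inequality fails for some $\ell$ with $A^\eta_\ell(\pi)\ne\emptyset$. Since $U_\ell(\pi)\subseteq S_\ell$, we get $\pi\in K_\ell$. Since $A^\eta_\ell(\pi)\neq\emptyset$, we also have $\pi_\ell>0$.

\emph{Step 4: the limit $\eta\to0$.} For each $\eta$, the KKM lemma gives a point $\pi^\eta$ satisfying \eqref{eq:K} for all $\ell$. Choose a partition attaining $R(\pi^\eta)$. Take a sequence $\eta\to0$ along which this partition $S$ and all the sets $A^\eta_\ell(\pi^\eta)$ and $U_\ell(\pi^\eta)$ are constant. We may also assume that $\pi^\eta$, $R(\pi^\eta)$ and the associated targets converge, to $\pi$, $r$ and $z$ respectively.

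Every agent $i$ in the constant set $A^\eta_\ell(\pi^\eta)$ satisfies $\pi_\ell/u_{i\ell}=\beta_i$ in the limit. Therefore $A_\ell=A_\ell(\pi)$ is nonempty, $\pi_\ell>0$, and $z_\ell$ vanishes outside $A_\ell$. Also, $S$ follows $T(\pi)$, and $U_\ell=U_\ell(\pi)$ is contained in the constant set $U_\ell(\pi^\eta)$. Put $y_\ell=z_\ell[A_\ell]$. Taking limits in \eqref{eq:K} and \eqref{eq:attain}, and applying Lemma~\ref{lem:lpt}(ii) and (iii), we obtain
\[
G(p[U_\ell];ry_\ell)\le0\le G(p[S_\ell];rz_\ell)\le G(p[S_\ell];ry_\ell)\qquad\text{for all }\ell.
\]
If $r>0$, then $(\pi/r,S,y)$ is a balanced plan by Lemma~\ref{lem:lpt}(i).

Suppose that $r=0$. With zero targets and positive sizes, Algorithm~\ref{alg:lpt} gives every agent one chore before it gives anybody a second. So $G(p[U_\ell];0)\le0$ forces $|U_\ell|\le|A_\ell|-1$. Let $c$ be the number of shared chores. By \eqref{eq:count},
\[
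m=\sum_\ell|U_\ell|+c\le\sum_{i\in N}\deg i-k+c\le n-1.
\]
This contradicts $m\ge n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For each skill $\ell$, start with the shared chores of $S_\ell$ at size zero, and raise them one after another to their full payments. By \eqref{eq:bal}, $G$ moves from a nonpositive value to a nonnegative one, so by continuity it equals zero at some point. For a rational plan, first scale the payments and targets to integers. Along the integer points of this path, $G$ is integral and non-decreasing, with steps of at most one. Binary search therefore finds a zero in polynomial time.

Let $\x$ be the resulting allocation. By \eqref{eq:mpb}, we have $\beta_id_i(j)=p_j\le\beta_hd_h(j)$ for $j\in\x_i$, so $\x$ is supported. By Lemma~\ref{lem:lpt}(iv), every agent $h$ satisfies
\[
p(\x_h)\ge q(\x_h)\ge\sum_\ell y_{h\ell}=w_h.
\]
In particular, no bundle is empty. If $p(\x_i\setminus j)\le w_i$ for a chore $j\in\x_i$, then \eqref{eq:envy} holds for $i$ and $j$, because for every $h$,
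\begin{equation}\label{eq:transfer}
\frac{\beta_id_i(\x_i\setminus j)}{w_i}=\frac{p(\x_i\setminus j)}{w_i}\le1\le\frac{p(\x_h)}{w_h}\le\frac{\beta_id_i(\x_h)}{w_h}.
\end{equation}

\emph{All but $k-1$ agents are wEFX.} Suppose that agent $i$ is unshared and holds no shared chore. Her bundle is then a single part with target $w_i$, and $q=p$ on it. By Lemma~\ref{lem:lpt}(iv), $p(\x_i\setminus j)\le w_i$ for every $j\in\x_i$, so she is wEFX. Every other agent is shared or holds a shared chore. By \eqref{eq:count}, there are at most $k-1$ such agents.

\emph{All agents are wEF1.} Call the part $\x_{i\ell}$ \emph{exact} if $q(\x_{i\ell})=y_{i\ell}$. An inexact part has $q(\x_{i\ell})>y_{i\ell}\ge0$, so it is nonempty. Let $O_i$ consist of all shared chores in $\x_i$, together with one chore from each inexact part of $i$. By Lemma~\ref{lem:lpt}(iv),
\begin{equation}\label{eq:O}
p(\x_i\setminus O_i)=q(\x_i\setminus O_i)\le\sum_\ell y_{i\ell}=w_i.
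\end{equation}

Fix a component $C$ with $s$ skills and $c$ shared chores. Its agents hold only chores of $C$, and they have $\sum_i\deg i$ parts in total. Each skill contributes at least one exact part, again by Lemma~\ref{lem:lpt}(iv). Therefore, by \eqref{eq:count},
\[
\sum_{\text{agents }i\in C}(|O_i|-1)\le\sum_{\text{agents }i\in C}(\deg i-1)-s+c\le-1.
\]
If $O_i=\emptyset$, then \eqref{eq:O} and $p(\x_i)\ge w_i$ give $p(\x_i)/w_i=1$. By (G2), this holds for at most one agent of $C$. So the sum on the left has at most one negative term, and such a term equals $-1$.

Since the sum is at most $-1$, exactly one agent of $C$ has $O_i=\emptyset$, and all the others have $|O_i|=1$. By \eqref{eq:O} and \eqref{eq:transfer}, every agent is wEF1. The agent with $O_i=\emptyset$ satisfies $p(\x_i)=w_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Round the plan. By Lemma~\ref{lem:round}, some agent $i\in C$ has $p(\x_i)=w_i$, and so $r^*w_i=\bar p(\x_i)$. The right side is a positive multiple of $w_i$, so $r^*$ is a positive integer. By Lemma~\ref{lem:lpt}(i), $y^*=r^*y$ solves $\Bal_C(r^*)$.

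Suppose that $y'$ solves $\Cov_C(r)$ for some $r>r^*$. Say that a shared chore \emph{blocks} skill $\ell$ if it lies in $S_\ell$. Say that an agent $i\in A_\ell$ \emph{blocks} $\ell$ if $y'_{i\ell}\le y^*_{i\ell}$. Each shared chore blocks one skill. Each agent $i$ blocks at most $\deg i-1$ skills, because her targets have a larger sum in $y'$ than in $y^*$.

By \eqref{eq:count}, some skill $\ell\in C$ is not blocked. Then $S_\ell=U_\ell$, and $y'_\ell\ge y^*_\ell+t\mathbf1$ for some $t>0$. Lemma~\ref{lem:lpt}(i) and (ii) give
\[
G(\bar p[S_\ell];y'_\ell)\le G(\bar p[U_\ell];y^*_\ell)-t<0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Write $g^+_\ell=G(\bar p[S_\ell];\cdot)$ and $g^-_\ell=G(\bar p[U_\ell];\cdot)$. Both functions are non-increasing, and $g^-_\ell\le g^+_\ell$. We treat $\Bal_C(r)$. For $\Cov_C(r)$, omit all conditions on $g^-_\ell$.

Delete the chores from $C$. What remains is a forest, with the variables on its edges and the constraints at its vertices. Every tree contains an agent, and we root it at one. For an edge $e=\{i,\ell\}$, consider the subtree rooted at the lower end of $e$. Let $I_e$ be the set of values $y_{i\ell}\in[0,rw_i]$ that extend to nonnegative values on the edges of this subtree satisfying the constraints at all its vertices.

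We show, from the leaves upward, that $I_e$ is empty or a closed interval with integer endpoints, and we compute it. Given an integer in $I_e$, we also show how to choose an integer in $I_f$ for each child edge $f$ so that the constraint at the lower end of $e$ holds. If some $I_f$ is empty, the system is infeasible, so assume that none is.

\emph{Case 1: the lower end is the agent $i$.} Then
\[
I_e=[0,rw_i]\cap\Bigl(rw_i-\sum_fI_f\Bigr),
\]
where the empty sum is $\{0\}$. This set is empty or an interval with integer endpoints. Values for the child edges can be chosen greedily.

\emph{Case 2: the lower end is the skill $\ell$.} Let $a$ and $b$ be the vectors of left and right endpoints of the intervals $I_f$. Writing the variable of $e$ first, we claim that
\[
I_e=\bigl\{t\in[0,rw_i]:\ g^-_\ell(t,b)\le0\le g^+_\ell(t,a)\bigr\}.
\]
Both inequalities are necessary by monotonicity. Conversely, suppose they hold. If $g^+_\ell(t,b)\ge0$, give the child edges the values $b$. Otherwise, move from $a$ to $b$, raising one coordinate at a time. At some point $g^+_\ell$ equals zero, and there $g^-_\ell\le g^+_\ell=0$. This proves the claim.

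For integer $t$, the function $g^+_\ell$ is integral and changes by at most one between consecutive integer points of this path. So binary search finds an integer point where it is zero.

The two inequalities are a lower bound and an upper bound on $t$. By Lemma~\ref{lem:lpt}(ii) and (v), both $g^-_\ell(\cdot,b)$ and $g^+_\ell(\cdot,a)$ are integral at integers, and affine with slope $0$ or $-1$ in between. Hence the endpoints of $I_e$ are integers, and binary search finds them.

Finally, the system is feasible if and only if every root $i$ satisfies $rw_i\in\sum_fI_f$, where $f$ ranges over her edges. In that case we choose integer values on these edges greedily and extend them downward.
\end{proof}

\section{Optimality of the Bound $k-1$}
The number of exceptions in Theorem~\ref{thm:main} cannot be reduced. The construction also shows that the number of skills cannot be replaced by the ordinary rank of the disutility matrix.

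\begin{theorem}\label{thm:tight}
For all $n\ge k\ge2$, there is an instance with $n$ agents of $k$ types, equal weights and positive disutilities in which every EF1 and fPO allocation has at least $k-1$ agents who are not EFX. Its disutility matrix has rank at most three.
\end{theorem}
\begin{proof}
Take at least one agent of each type $g\in[k]$. There are $n-1$ \emph{heavy} chores, each with disutility $K=k^3+1$ for everyone. There are also $k$ \emph{light} chores $j_1,\dots,j_k$, where $j_t$ has disutility $1+(g-t)^2$ for type $g$. Each column of the matrix is a polynomial of degree at most two in $g$, so the rank is at most three.

Let $\x$ be EF1 and fPO. Some agent $z$ has no heavy chore, and every agent values $\x_z$ at no more than $k^3<K$. By EF1, nobody holds two heavy chores. So every agent other than $z$ holds exactly one.

Let $g$ be any of the $k-1$ types other than that of $z$. Suppose that $j_g$ is held by an agent $h$ of another type, so that $d_h(j_g)\ge2$. Move $j_g$ to an agent $i$ of type $g$, and move a $1/K$ fraction of her heavy chore to $h$. The disutility of $i$ is unchanged and that of $h$ falls, contradicting fPO.

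Hence $j_g$ is held by an agent of type $g$. After removing it, she still has disutility at least $K$, so she envies $z$. This gives an agent who is not EFX in each of $k-1$ different types.
\end{proof}

\section{Discussion}
For additive chores with $k$ agent types or $k$ skills, the worst-case number of agents who must be denied wEFX in a wEF1 and fPO allocation is exactly $k-1$. Given the representation, this bound can be met in polynomial time for fixed $k$. Every instance has a representation with at most $n$ skills, so a running time polynomial in $k$ as well would solve a PPAD-complete problem \cite{Shah}.

Three questions remain open. Can $k$ be removed from the exponent? Is there a polynomial-time algorithm for $k$-skill instances, with $k$ fixed, that does not need the representation? Do fewer exceptions suffice if fPO is weakened to PO? For the last question, the example of He and Tao \cite{HT} shows that one exception is unavoidable already with two agent types.

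\appendix
\section{Examples}
\begin{example}\label{ex:wps}
\emph{The weighted picking sequence can leave $n-1$ agents without EFX.} Take $n$ identical agents with equal weights, $n-1$ chores of disutility $2$, and $n$ chores of disutility $1$. The subroutine of \cite{GMQ} deals the chores cyclically in non-increasing order of disutility. The first $n-1$ agents receive one chore of each kind, and the last agent receives a single chore of disutility $1$. Each of the first $n-1$ agents still envies the last after dropping her lighter chore.
\end{example}

\begin{example}\label{ex:jump}
\emph{Dividing loads by weights gives a discontinuous rule.} Take weights $(1,2)$ and sizes $(a,4,4,4,4,1)$, with $a$ close to $6$. Assign each chore to the agent with the least load per unit of weight, breaking ties toward the first agent. For $a$ just below $6$, the final loads are $(a+4,13)$, and the least weighted load is $13/2$. For $a$ just above $6$, the final loads are $(a+1,16)$, and the least weighted load is $a+1>7$. This is why Algorithm~\ref{alg:lpt} subtracts targets from the loads.
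\end{example}

\end{document}
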